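\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{pff}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\def\R{\mathbb{R}}
\def\cone{\mathrm{cone}\,}
\def\spn{\mathrm{span}\,}
\def\rk{\mathrm{rank}\,}

\title{The polytopes whose characteristic function factors into affine forms, and gamma formulas for conjugate priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Diaconis-Ylvisaker prior, a Bayes factor between loglinear models is a ratio of normalizing constants $I(m,\alpha)$. For decomposable models these constants are ratios of gamma functions. Letac and Massam showed that $I(m,\alpha)$, suitably rescaled, tends as $\alpha\to0$ to the characteristic function $J_C(m)$ of the marginal polytope $\overline C$. A gamma formula can therefore exist only if $J_C$ is a product of powers of affine forms.

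We determine all the polytopes with this property, in every dimension and with no assumption of simplicity or rationality. The function $J_C$ is such a product if and only if the cone over $\overline C$ can be built from orthants by repeatedly joining two cones through a single equation, which equates a nonnegative linear form on the first with a nonnegative linear form on the second. Equivalently, we classify the polytopes whose adjoint hypersurface is a union of hyperplanes. In dimension $n$ they have at most $2n$ facets.

When the family is generated by the counting measure on a set of $0/1$ vectors, as for hierarchical models with arbitrary structural zeros, this condition is also sufficient for a gamma formula, and we give the formula. For complete tables it singles out the decomposable models.
\end{abstract}

\section{Introduction}

Let $\mu$ be a finite measure on $\R^n$, with Laplace transform $L$, whose convex support is a polytope $\overline C$ with nonempty interior $C$. The main example is the measure generating the multinomial distribution of a contingency table under a loglinear model. The conjugate prior of Diaconis and Ylvisaker \cite{dy} has normalizing constant
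\[
I(m,\alpha)=\int_{\R^n}e^{\alpha\langle\theta,m\rangle}L(\theta)^{-\alpha}\,d\theta,\qquad m\in C,\ \alpha>0,
\]
and Bayes factors are ratios of such constants. For decomposable graphical models, $I(m,\alpha)$ is a ratio of products of gamma functions \cite{dl,mld}. For other models it is usually approximated, and this is a main cost of Bayesian model selection. One would like to know which models admit a gamma formula.

The work of Letac and Massam \cite{lm} turns this into a question of geometry. With $h_C$ the support function of $C$, their Theorem 3.2 states that
\begin{equation}\label{limit}
\lim_{\alpha\to0}\alpha^nI(m,\alpha)=J_C(m):=\int_{\R^n}e^{\langle\theta,m\rangle-h_C(\theta)}\,d\theta .
\end{equation}
They show that the characteristic function $J_C$ is rational, with one affine form in the denominator for each facet. They also observe that for a decomposable model the numerator is a product of affine forms, namely the cells of the separator margins. Since $\Gamma(z)\sim1/z$ at $0$, any gamma formula for $I$ forces a factorization of this kind, whatever the measure $\mu$.

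Our aim is to find all the polytopes for which $J_C$ factors. Start from several orthants, to be thought of as the cones of counts of unrelated saturated tables. Take two of the cones at hand, choose a nonzero nonnegative linear form $e_i$ on each, and replace them by the single cone
\begin{equation}\label{join}
\{(x_1,x_2)\ ;\ e_1(x_1)=e_2(x_2)\}.
\end{equation}
Continue until one cone is left. Our central result, Theorem \ref{main}, is that
\begin{quote}
$J_C$ is a product of powers of affine forms if and only if the cone over $\overline C$ is linearly isomorphic to a cone obtained in this way.
\end{quote}
The numerator of $J_C$ is then the product of the forms that have been equated. Thus the separators of a junction tree illustrate the only mechanism by which $J_C$ can factor completely.

The numerator of $J_C$ is known in geometry as the adjoint of the polytope \cite{warren,kr}, and $J_C(m)\,dm$ as its canonical form \cite{abl}. The ``if'' part of our result is classical in substance. Operation (\ref{join}) is dual to the gluing of semigroups, which characterizes complete intersections (Delorme \cite{delorme}; Fischer, Morris and Shapiro \cite{fms}), and complete intersections give product formulas. This is how Boussicault et al.\ \cite{bflr} explain an identity of Greene. Much less was known about the converse. Telen \cite{telen} asks which linear restrictions of the universal adjoint factor into linear forms, and obtains some from products of simplices. Baumbach et al.\ \cite{bfww} study the multiplicity of one factor, the hyperplane at infinity. Winter and Baumbach \cite{wb} classify the polytopes with constant adjoint, which is the case where all the factors lie at infinity. We allow arbitrary factors.

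The proof is by induction on the dimension, through restriction to a facet of $\overline C$. Its difficulty is that restriction loses information: some factors cancel against the denominator, and distinct factors may merge. We first show, by an extremal argument, that there is a facet on which no two factors merge. We then show that the structure of that facet can be lifted to $\overline C$.

The paper is organized as follows. Section 2 gives the notation and the elementary properties of gluing. Section 3 states the classification and derives the counting inequalities that a factorization imposes. Section 4 proves the classification. Section 5 returns to the prior. There we show that a gamma formula always requires at most $2n$ facets, and we characterize its existence for $0/1$ designs and for hierarchical models on complete tables.

\section{Preliminaries}

\subsection{The notation}

All our cones are polyhedral and contain no line. Let $K$ be a cone spanning a real space $V$ of dimension $r$. We fix a set $G$ of \emph{generators}, one on each extreme ray. An \emph{edge} of $K$ is a face of dimension 2, and two generators are \emph{adjacent} if they span an edge. If $F$ is a face, $K/F$ is the image of $K$ in $V/\spn F$.

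We view the elements of $V$ as linear forms on $V^*$. For $x$ in the interior of the dual cone $K^*$, let
\[
\Phi_K(x)=\int_Ke^{-\ell(x)}\,d\ell .
\]
We write $\doteq$ for equality up to a positive constant. A simplicial cone with generators $v_1,\dots,v_r$ has $\Phi_K=|\det(v_1,\dots,v_r)|/\prod v_i$. By triangulation, $\Phi_K\prod_{g\in G}g$ is a homogeneous polynomial of degree $|G|-r$.

We say that $K$ \emph{splits} if this polynomial is a product of real linear forms, so that
\begin{equation}\label{split}
\Phi_K\doteq\frac{\prod_{d\in D}d}{\prod_{g\in G}g},\qquad |D|=|G|-r .
\end{equation}
The elements of the multiset $D$ are the \emph{factors} of $K$. They do not vanish in the interior of $K^*$, so we take them in $K$. We take proportional factors to be equal, write $\nu(d)$ for the multiplicity of the ray of $d$, and always count factors with multiplicity.

Let $C\subset\R^n$ be the nonempty interior of a polyhedron containing no line. Let $V$ be the space of affine functions on $\R^n$, so that $r=n+1$, and let $K_C$ be the cone of those which are nonnegative on $C$. The function $\tau-\langle\theta,\cdot\rangle$ is in $K_C$ if and only if $\tau\ge h_C(\theta)$. Integrating over $\tau$ gives
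\begin{equation}\label{JPhi}
J_C(m)=\int_{K_C}e^{-\ell(m)}\,d\ell=\Phi_{K_C}(1,m).
\end{equation}
Hence $J_C$ is a product of powers of affine forms if and only if $K_C$ splits. If $C$ is bounded, the generators of $K_C$ are the forms defining the facets of $\overline C$, the cone $K_C^*$ is the cone over $\overline C$, and the quotients $K_C/F$ are the cones attached to the faces of $\overline C$.

Finally, for $a\in K\setminus\{0\}$ and $\ell\in K$, let $\varphi_a(\ell)=\max\{\tau\,;\,\ell-\tau a\in K\}$. Since $\{\varphi_a\ge\tau\}=K+\tau a$, we have
\begin{equation}\label{phi}
\int_K\varphi_a(\ell)^k\,e^{-\ell(x)}\,d\ell=\frac{k!\,\Phi_K(x)}{a(x)^k}.
\end{equation}

\subsection{Glued cones}

\begin{lemma}\label{glue}
Let the cones $K_1,K_2$ span $V_1,V_2$, where $V_1\cap V_2=\R e$ and $0\ne e\in K_1\cap K_2$. Let $K=K_1+K_2$. Then $K\cap V_i=K_i$. The faces of $K$ are the sums $F_1+F_2$, where $F_i$ is a face of $K_i$ and $e$ lies in both or in neither. Moreover $\Phi_K\doteq e\,\Phi_{K_1}\Phi_{K_2}$.
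\end{lemma}

\begin{pff}
The first claim follows from $K_2\cap V_1=\R_+e=K_1\cap V_2$. A linear form on $V_1+V_2$ is a pair of forms which agree on $e$. Supporting forms of $F_1$ and $F_2$ can be rescaled to agree exactly when both or neither vanish on $e$. This gives the faces, and shows that $K$ contains no line.

The fibre of the addition map $K_1\times K_2\to K$ over $\ell=\ell_1+\ell_2$ is a segment in the direction $(e,-e)$. Its length is $\varphi_e(\ell_1)+\varphi_e(\ell_2)=\varphi_e(\ell)$. By (\ref{phi}), $\Phi_{K_1}\Phi_{K_2}\doteq\Phi_K/e$.
\end{pff}

\begin{definition}
A cone is \emph{glued} if it is simplicial, or if it is a sum $K_1+K_2$ as in Lemma \ref{glue}, where $K_1$ and $K_2$ are glued and $e$ lies on an extreme ray of neither. We then write $K=K_1+_eK_2$.
\end{definition}

The dual of $K_1+_eK_2$ is the cone (\ref{join}). The generators of $K_1+_eK_2$ are those of $K_1$ and $K_2$, and both parts have dimension at least 2. By Lemma \ref{glue} and induction, a glued cone splits, its factors are the vectors $e$ used to build it, and
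\begin{equation}\label{bound}
|D|\le r-2,\qquad |G|\le 2r-2\qquad(r\ge2).
\end{equation}
This is the bound found in \cite{fms} for complete intersections.

\medskip\noindent{\it Example 1: the binary chain $a-b-c$.} The four cells of the $ab$-margin generate a simplicial cone. Glue to it, along $1-m_b$, the cone generated by the two cells of the $bc$-margin with $b=0$. Then glue, along $m_b$, the cone of the two cells with $b=1$. The result is $K_C$, and the numerator of $J_C$ is $m_b(1-m_b)$.

\medskip\noindent{\it Example 2: quadrilaterals and products.} A cone of dimension 3 with four generators is glued from its two diagonals, so $J_C$ factors for every quadrilateral. The product of two polytopes corresponds to gluing along the constant function $1$.

\medskip
We need two properties of glued cones. For a generator $t$, let $u(t)$ be the number of other generators not adjacent to $t$. Let $W$ be the span of the factors.

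\begin{lemma}\label{leaves}
A glued cone which is not simplicial has four generators with $u(t)\le1$ such that, modulo $W$, none is zero, no two are positively proportional, and no three satisfy a linear relation with positive coefficients.
\end{lemma}

\begin{pff}
Let $K$ be glued, and let $e\in K$ lie on no extreme ray. Put $u_e(t)=u(t)+1$ if some edge contains $e$ and $t$, and $u_e(t)=u(t)$ otherwise. We first prove the following by induction.

\smallskip
$(*)$ \emph{There are two generators with $u_e\le1$ which, modulo $W+\R e$, are nonzero and not positively proportional.}
\smallskip

If $K$ is simplicial, take two generators occurring in the expansion of $e$. Now let $K=K_1+_dK_2$. Let $a,a'$ and $b,b'$ be the pairs given by $(*)$ for $(K_1,d)$ and $(K_2,d)$. By Lemma \ref{glue}, $u(t)$ computed in $K$ equals $u_d(t)$ computed in the part containing $t$, so these four generators have $u\le1$. Also
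\begin{equation}\label{dsum}
V/W=V_1/(W_1+\R d)\ \oplus\ V_2/(W_2+\R d).
\end{equation}
Write $(e_1,e_2)$ for the class of $e$. The second summand embeds in $V/(W+\R e)$ unless $e_1=0\ne e_2$, and symmetrically for the first. If $e$ shares no edge with any of the four generators, one of the two pairs therefore satisfies $(*)$.

Otherwise we may suppose that $e$ lies in the edge spanned by $a$ and some generator $t$. If $t\in K_1$ then $e_2=0$, and if $t\in K_2$ then $e_1\ne0$. So $b,b'$ satisfy $(*)$ unless $t$ is one of them, say $t=b$. In that case take $a',b'$. They are nonzero modulo $W+\R e$, because $e_1$ and $e_2$ are both nonzero. If $a'-\kappa b'\in W+\R e$ with $\kappa>0$, then either $a,a'$ or $b,b'$ are positively proportional modulo $W$, which is excluded. This proves $(*)$.

For $K=K_1+_dK_2$, the generators $a,a',b,b'$ satisfy the lemma, since among any three of them one is alone in its summand of (\ref{dsum}).
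\end{pff}

Call a subspace $H$ \emph{saturated} if $H\cap\partial K$ is a union of faces of $K$.

\begin{lemma}\label{sections}
Let $K$ be glued and let $d$ be an interior point of $K$. A family of saturated subspaces of dimension at least 2, which contain $d$ and pairwise intersect in $\R d$, has at most $\nu(d)+1$ members. Here $\nu(d)=0$ if no factor is proportional to $d$.
\end{lemma}

\begin{pff}
Let $H$ be a member. The cone $H\cap K$ is generated by its boundary, hence by generators of $K$. If $K$ is simplicial this forces $H=V$, and we are done.

Let $K=K_1+_eK_2$. By Lemma \ref{glue}, $\partial K_i\subset\partial K$, so $H\cap V_i$ is saturated for $K_i$. Also $H=(H\cap V_1)+(H\cap V_2)$.

We claim that if $e\notin H$, then $H\subset V_1$ or $H\subset V_2$. Otherwise $H\cap K$ is the direct sum of the two nonzero cones $E_i=H\cap K_i$. Each is a proper face of $H\cap K$, hence a face of $K$ by saturation, and it does not contain $e$. Then $E_1+E_2$ is a proper face of $K$ containing $d$, which is absurd.

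Suppose $d\notin\R e$. At most one member contains $e$. If there are two or more members, one of them lies in, say, $V_1$. Then $d$ is interior to $K_1$ and $d\notin V_2$. Every member lies in $V_1$ or contains both $d$ and $e$, so it meets $V_1$ in dimension at least 2. We conclude by induction in $K_1$.

Suppose $d\in\R e$. Then $d$ is interior to both parts, and every member meets $V_1$ or $V_2$ in dimension at least 2. By induction there are at most $(\nu_1(d)+1)+(\nu_2(d)+1)=\nu(d)+1$ members.
\end{pff}

\subsection{Dominating systems of relations}

Let $X$ be a finite family of nonzero vectors generating a cone. A \emph{face of $X$} is the set of elements of $X$ lying in a face of $\cone X$. A \emph{relation} on $X$ is an equality
\[
d=\sum_{a\in A}\lambda_aa=\sum_{b\in B}\lambda'_bb
\]
with positive coefficients. The nonempty sets $A,B\subset X$ are its \emph{sides} and $d$ is its \emph{value}. A set $S\subset X$ \emph{cuts} the relation if it meets both sides. A system of relations is \emph{dominating} if every nonempty $S$ cuts at most $|S|-1$ of them. It is \emph{complete} if it has $|X|-\rk X$ relations.

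Dominating systems correspond to the mixed dominating matrices of \cite{fms}. We use the decomposition theorem for these matrices \cite[Theorem 2.2]{fms}, which depends only on their signs:
\begin{quote}
\emph{For a nonempty dominating system there is a partition $X=X_1\cup X_2$ such that one relation has a side in $X_1$ and a side in $X_2$, while every other relation has both sides in $X_1$ or both sides in $X_2$.}
\end{quote}

\begin{lemma}\label{systems}
The relations of a dominating system are linearly independent. If the system is also complete, with values $d_1,\dots,d_k$, then:
\begin{enumerate}
\item $\Phi_{\cone X}\doteq\prod_jd_j/\prod_{a\in X}a$;
\item if $S$ cuts $q$ relations, then $X\setminus S$ contains a face of $X$ of codimension at most $|S|-q$;
\item if $X$ is the set of generators of $\cone X$, this cone is glued.
\end{enumerate}
\end{lemma}

\begin{pff}
We use induction, the empty system being trivial. Let $e$ be the value of the relation joining $X_1$ and $X_2$. Restrict a linear dependence among the relations to $X_1$ and evaluate it. Since $e\ne0$, the joining relation has coefficient zero, and independence follows.

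Thus $X_i$ carries at most $|X_i|-\rk X_i$ relations. Also $\rk X\le\rk X_1+\rk X_2-1$. For a complete system all these bounds are equalities. Hence both subsystems are complete and the two spans intersect in $\R e$. Lemma \ref{glue} gives part 1. It also gives part 3, because $e$ has two expansions with disjoint supports and so is not proportional to a generator.

For part 2, as long as $S$ meets exactly one side of some relation, add to $S$ an element of the other side. This does not increase $|S|-q$. At the end, $T=X\setminus S$ contains both sides or neither side of each relation. By induction and Lemma \ref{glue}, such a set is a face, and its rank is $|T|$ minus the number of relations it contains. Its codimension is therefore the final value of $|S|-q$.
\end{pff}

\section{The factorization of the characteristic function}

\subsection{The classification}

\begin{theorem}\label{main}
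For a polyhedral cone $K$ containing no line, the following are equivalent:
\begin{enumerate}
\item $K$ splits;
\item the generators of $K$ carry a complete dominating system of relations;
\item $K$ is glued.
\end{enumerate}
\end{theorem}

\begin{cor}\label{polytopes}
Let $C\subset\R^n$, $n\ge1$, be the nonempty interior of a polyhedron containing no line. Then $J_C$ is a product of powers of affine forms if and only if $K_C$ is glued. In that case $\overline C$ has at most $2n$ facets.
\end{cor}

The corollary follows from (\ref{JPhi}) and (\ref{bound}). Lemma \ref{glue} also allows $e$ to be extreme, so by the theorem such gluings produce no further cones. This justifies the wording of the introduction. If $C$ is bounded and all the factors are constant, every gluing is a product, and $\overline C$ is a product of simplices.

We have already proved $2\Rightarrow3\Rightarrow1$. The implication $1\Rightarrow2$ is proved in Section 4. \emph{Until the end of that section, $K$ is a cone satisfying (\ref{split}).}

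\subsection{Faces and quotients}

The first part of the next lemma is a bound on the order of vanishing of the adjoint, of the kind studied in \cite{kr,bw}.

\begin{lemma}\label{order}
\begin{enumerate}
\item For any subspace $H$ of $V$, the number $|G\cap H|-|D\cap H|$ is at most the largest dimension of a face of $K$ contained in $H$.
\item For any face $F$ we have $|G\cap F|-|D\cap F|=\dim F$. The cones $F$ and $K/F$ split, with
\[
\Phi_F\doteq\frac{\prod_{d\in D\cap F}d}{\prod_{g\in G\cap F}g},\qquad
\Phi_{K/F}\doteq\frac{\prod_{d\in D\setminus F}d}{\prod_{g\in G\setminus F}g}.
\]
\end{enumerate}
\end{lemma}

\begin{pff}
In the relative interior of each nonzero face $E$ choose a vector $v_E$, with $v_E\notin H$ unless $E\subset H$. The corresponding barycentric subdivision gives
\[
\Phi_K=\sum_{E_1\subset\dots\subset E_r}\frac{|\det(v_{E_1},\dots,v_{E_r})|}{v_{E_1}\cdots v_{E_r}},\qquad\dim E_i=i .
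\]
Evaluate this at $x_0+\epsilon x_1$, where $x_0$ is generic in $H^\perp$ and $x_1$ is interior to $K^*$. By (\ref{split}), the order of the pole at $\epsilon=0$ is $|G\cap H|-|D\cap H|$. The order of each term of the sum is the number of $E_i$ contained in $H$. This proves part 1.

Now let $H=\spn F$ and take $x_0$ positive on $K\setminus F$. The terms of highest order are the flags through $F$. They give
\[
\lim_{\epsilon\to0}\epsilon^{\dim F}\Phi_K(x_0+\epsilon x_1)\doteq\Phi_F(x_1)\,\Phi_{K/F}(x_0).
\]
Comparison with (\ref{split}) proves part 2.
\end{pff}

In particular, no factor lies on an extreme ray or in an edge.

Let us spell out the case of the quotient $K/g$ by a generator. Its generators are the images of the generators adjacent to $g$. We call the images of the generators not adjacent to $g$ the \emph{hidden points} of $K/g$. A plane contains at most two generators, so the images of $G\setminus\{g\}$ are pairwise nonproportional. By Lemma \ref{order} and unique factorization, up to scalars,
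\begin{equation}\label{cancel}
D\bmod g=\{\text{factors of }K/g\}\ \cup\ \{\text{hidden points}\}\quad\text{as multisets.}
\end{equation}
Since $K\cap\spn(g,h)=\cone(g,h)$ for any two generators, we obtain:
\begin{equation}\label{diag}
\text{if $g,h$ are not adjacent, a factor lies in the relative interior of }\cone(g,h).
\end{equation}

\subsection{A counting inequality}

Let $X$ be as in Section 2.3. For $T\subset X$, let $f(T)$ be the largest rank of a face of $X$ contained in $T$. A face contains all the elements of $X$ in its span. Hence $f(T)\ge\rk T$ holds only if $T$ is a face of $X$.

Call $T$ \emph{spherical} if it is not a face of $X$ but all its proper faces are. For such a set,
\begin{equation}\label{sph}
\cone T=\spn T\cap\cone X .
\end{equation}
Indeed, otherwise a segment of $\cone X$ starting in the relative interior of $\cone T$ would cross a proper face of $\cone T$. This is impossible, since that face is a face of $\cone X$.

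\begin{lemma}\label{minimal}
For each $d$ in a finite set of nonzero vectors, let $c_d$ be a nondecreasing function from the subsets of $X$ to the nonnegative integers. Assume that $c_d(T)=0$ if $d\notin\cone T$, and that $c_d(T')=c_d(T)$ if $T'$ is a face of $T$ with $d\in\cone T'$. Put
\[
\delta(T)=|T|-\sum_dc_d(T),
\]
and assume that $\delta(E)=\rk E$ for every face $E$ of $X$. If $T$ is minimal among the sets with $\delta(T)>f(T)$, then $T$ is spherical and $\delta(T)\ge\rk T$.
\end{lemma}

\begin{pff}
For every proper subset $T'$ of $T$ we have $\delta(T')\le f(T')\le f(T)<\delta(T)$.

Let $T''\subsetneq T'$ be faces of $T$, and let $S=T'\setminus T''$. The difference $c_d(T')-c_d(T'')$ vanishes unless $d\in\cone T'\setminus\cone T''$. In that case it equals $c_d(T)$. Moreover $c_d(T\setminus S)=0$ in that case, since an expansion of $d$ over $T$ uses only $T'$. Therefore
\[
\delta(T')-\delta(T'')\ge\delta(T)-\delta(T\setminus S)\ge1 .
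\]
Following a flag from $\emptyset$, we get $\delta(T')\ge\rk T'$ for every face $T'$ of $T$. If $T'\ne T$, then $f(T')\ge\delta(T')\ge\rk T'$, so $T'$ is a face of $X$. The set $T$ itself is not a face, since faces have $\delta=f$.
\end{pff}

\begin{prop}\label{count}
For every $T\subset G$ we have $|T|-|D\cap\cone T|\le f(T)$.
\end{prop}

\begin{pff}
Apply Lemma \ref{minimal} to $X=G$, with $c_d(T)=\nu(d)$ when $d\in\cone T$. The condition on faces is part 2 of Lemma \ref{order}. A minimal counterexample $T$ is spherical. With $H=\spn T$, equation (\ref{sph}) gives $G\cap H=T$ and $D\cap H=D\cap\cone T$. This contradicts part 1 of Lemma \ref{order}.
\end{pff}

\section{The proof of the classification}

We prove $1\Rightarrow2$ in Theorem \ref{main} by induction on $r$. Cones of dimension at most 2 are simplicial. We assume that $r\ge3$ and that the theorem holds in smaller dimensions. By Lemma \ref{order}, each quotient $K/g$ and each of its faces is glued.

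\subsection{A generator which keeps the factors apart}

\begin{prop}\label{good}
There is a generator $g$ such that distinct factors of $K$ are not proportional modulo $g$.
\end{prop}

\begin{pff}
If $r=3$, the quotient $K/g$ has no factors. By (\ref{cancel}), any $g$ will do.

Let $r\ge4$. Choose a generator $g$ adjacent to the largest number of generators, and put $\overline K=K/g$. We will show that $\overline K$ has at most two hidden points. By (\ref{bound}) and (\ref{cancel}), this gives $|D|\le(r-3)+2<r$. Some generator then lies outside the span of $D$, and that generator has the required property.

Say that a generator $t$ of $\overline K$ \emph{sees} a hidden point $h$ if no edge of $\overline K$ contains both, and no factor of $\overline K$ lies in the relative interior of $\cone(t,h)$. Below, $u(t)$ is computed in $\overline K$.

\medskip\noindent\textsc{Step 1.} \emph{The hidden points seen by $t$ lie on at most $u(t)$ rays of $\overline K/t$.}

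We also write $t$ for the corresponding generator of $K$, which is adjacent to $g$. Let $p$ be the number of generators of $\overline K/t=(K/t)/g$. Let $v$ be the number of generators of $K/t$, other than $g$, which are not adjacent to $g$. Then $K/g$ has $1+p+u(t)$ generators and $K/t$ has $1+p+v$. By the choice of $g$, we have $v\le u(t)$.

Suppose that $t$ sees $h$, and let $\rho$ be the ray of $h$ in $\overline K/t$. This ray is not extreme. The generators of $K$ lying over $\rho$ have their images modulo $g$ in the half-plane $\R t+\R_{>0}h$. Let $a$ be the one whose image makes the smallest angle with $t$. This image lies in $\cone(t,h)$.

We claim that $a$ is adjacent to $t$ in $K$. If not, (\ref{diag}) gives a factor $d$ of $K$ strictly between $a$ and $t$. Modulo $g$, it lies in the relative interior of $\cone(t,h)$, so it is not a factor of $\overline K$. By (\ref{cancel}) it is a hidden point, and this contradicts the choice of $a$.

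Thus $a$ gives a generator of $K/t$, which is not adjacent to $g$ because $\rho$ is not extreme. Different rays $\rho$ give different generators, so there are at most $v\le u(t)$ such rays.

\medskip\noindent\textsc{Step 2.} \emph{There are at most two hidden points.}

If $\overline K$ is simplicial, it has no factors and $u\equiv0$. As its dimension is at least 3, any hidden point would be seen by some generator. By Step 1 there is none.

Otherwise, let $\Lambda$ be a set of four generators of $\overline K$ as in Lemma \ref{leaves}, and let $W$ be the span of the factors of $\overline K$. For a hidden point $h$, let $\Lambda(h)$ be the set of $t\in\Lambda$ which see it. If a factor lies strictly between $t$ and $h$, then $h$ is a negative multiple of $t$ modulo $W$. By Lemma \ref{leaves}, this can happen for at most one $t\in\Lambda$. It cannot happen for $t$ if $h$ is a positive combination of two other elements of $\Lambda$. Hence
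\[
|\Lambda(h)|\ge2\ \text{ always},\qquad|\Lambda(h)|\ge3\ \text{ if $h$ lies in no edge}.
\]

Let $h\ne h'$ be hidden points and let $t\in\Lambda(h)\cap\Lambda(h')$. By Step 1 they lie on the same ray modulo $t$. So one of them is strictly between $t$ and the other. That one lies in no edge, since such an edge would contain $t$. Thus $\Lambda(h)$ and $\Lambda(h')$ are disjoint when both points lie in edges.

Next suppose that $\Lambda(h)\cap\Lambda(h')$ contains two elements $t,t'$. Both are in the plane of $h$ and $h'$, so $h$ and $h'$ lie in the relative interior of $\cone(t,t')$. They lie in no edge, since $t$ sees them. By the observation on positive combinations, they are then seen by the other two elements of $\Lambda$ as well. All four generators therefore lie in one plane, which is impossible. Hence $|\Lambda(h)\cap\Lambda(h')|\le1$.

It follows that at most one hidden point lies in no edge. If there were three hidden points, two of them, $h$ and $h'$, would lie in edges, and $\Lambda(h),\Lambda(h')$ would partition $\Lambda$ into two pairs. The third point cannot lie in an edge, since it would be seen by no element of $\Lambda$. If it lies in no edge, it is seen by three elements of $\Lambda$, hence by one of the two pairs. This is a contradiction.
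\end{pff}

\subsection{Lifting the relations of the quotient}

From now on $g$ is a generator given by Proposition \ref{good}. We regard $X=G\setminus\{g\}$ as a family of vectors in $V/\R g$. It generates $K/g$ and includes the hidden points. Faces, cones, spans, ranks and the function $f$ refer to this family, and $\bar d$ is the class of $d$. The faces of $X$ correspond to the faces of $K$ containing $g$.

An expansion of $\bar d$ over $X$ lifts to an expansion of $d$ over $G$, but the coefficient of $g$ may be negative. We must choose the expansions so that this does not happen.

\begin{prop}\label{lift}
For each distinct factor $d$ one can choose $\nu(d)+1$ expansions in $V$,
\begin{equation}\label{expansion}
d=\sum_{a\in A}\lambda_aa+\kappa_Ag,\qquad A\subset X,\quad\lambda_a>0,\quad\kappa_A\ge0,
\end{equation}
with the following property. Call the sets $A$ the sides of $d$, and let $n_d(T)$ be the number of sides of $d$ contained in $T$. Then for all $T\subset X$,
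\begin{equation}\label{liftineq}
|T|-\sum_d\min\{\nu(d),n_d(T)\}\le f(T).
\end{equation}
\end{prop}

\begin{pff}
We treat the distinct factors one at a time. For a treated factor, put $c_d(T)=\min\{\nu(d),n_d(T)\}$. Say that an untreated factor $d$ is \emph{available} in $T$ if it has an expansion (\ref{expansion}) with $A\subset T$. Put $c_d(T)=\nu(d)$ in that case and $c_d(T)=0$ otherwise.

Every expansion of a point of a face is supported in that face. Together with Lemma \ref{order}, this shows that the functions $c_d$, attached to the vectors $\bar d$, satisfy the hypotheses of Lemma \ref{minimal} at every stage. We will maintain the inequality
\begin{equation}\label{inv}
\delta(T)\le f(T)\quad\text{for all }T\subset X .
\end{equation}
When all the factors have been treated, this is (\ref{liftineq}).

\medskip\noindent\textsc{Step 1.} \emph{Inequality (\ref{inv}) holds at the start.}

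By Lemma \ref{minimal}, a minimal counterexample $T$ is not a face and has $\delta(T)\ge\rk T$. Proposition \ref{count}, applied to $T\cup\{g\}$, shows that this set contains a face of $G$ of rank $1+\rk T$. So $T\cup\{g\}$ is a face of $G$ and $T$ is a face of $X$, a contradiction.

\medskip\noindent\textsc{Step 2.} \emph{The choice of the next factor.}

Assume (\ref{inv}). Let $F$ be a minimal face of $X$ whose cone contains the class of an untreated factor. Let $w\ge1$ be the number of these factors, counted with multiplicity. Their classes lie in the relative interior of $\cone F$. Define $\delta_0$ in the same way as $\delta$, but with the treated factors only. Then $\delta_0(E)=\rk E$ for the proper faces $E$ of $F$. By (\ref{inv}),
\begin{equation}\label{d0}
\delta_0(F)=\rk F+w,\qquad\delta_0(T)\le\rk F+w-1\quad\text{for }T\subsetneq F .
\end{equation}

Call $T$ \emph{closed} if, for each treated factor, it contains all of its sides or none. Faces of $X$, faces of closed sets and intersections of closed sets are closed. A minimal set with $\delta>f$, or with $\delta_0>f$, is also closed. Indeed, if $1\le n_d(T)\le\nu(d)$, then removing an element of a side of $d$ contained in $T$ does not decrease $\delta$ or $\delta_0$.

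A \emph{block} is a minimal closed subset of $F$ which is not a face of $X$. Blocks are spherical. We make two claims about them.

\emph{In each block $T$ some untreated factor is available.} Let $E\subset T$ be a face of $X$ of rank $f(T)$, and let $S=T\setminus E\neq\emptyset$. If a treated factor has its sides in $T$ but not in $E$, then all its sides meet $S$. With (\ref{d0}) this gives
\[
\delta_0(T)-\delta_0(E)\ge\delta_0(F)-\delta_0(F\setminus S)\ge1 .
\]
Hence $\delta_0(T)>f(T)\ge\delta(T)$, which proves the claim.

\emph{There are at least $w+1$ blocks.} Otherwise there is a nonempty $S\subset F$ with $|S|\le w$ which meets every block. Then $\delta_0(F\setminus S)\ge\rk F>f(F\setminus S)$. A minimal subset of $F\setminus S$ with $\delta_0>f$ is closed and is not a face. So it contains a block, a contradiction.

By the pigeonhole principle, some untreated factor $d$, of multiplicity $\nu$, is available in $\nu+1$ distinct blocks $T_0,\dots,T_\nu$. We treat $d$ by choosing an expansion (\ref{expansion}) with side $A_i\subset T_i$ for each $i$.

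\medskip\noindent\textsc{Step 3.} \emph{Inequality (\ref{inv}) survives this choice.}

Suppose not, and let $T_{\nu+1}$ be a minimal counterexample. It is spherical, and it is closed for all the treated factors including $d$. It satisfied (\ref{inv}) before $d$ was treated. Hence $d$ was available in it, and it contains none of the $A_i$.

No proper face of $T_{\nu+1}$ has $\bar d$ in its cone, since such a face would be a face of $X$ containing $F$. So $\bar d$ is in the relative interior of $\cone T_{\nu+1}$, and $T_{\nu+1}\subset F$. The point $\bar d$ is in the relative interior of each $\cone T_i$ for the same reason. By (\ref{sph}), the $\nu+2$ subspaces $H_i=\spn T_i$ are therefore saturated for $\cone F$.

We claim that $H_i\cap H_j=\R\bar d$ for $i<j$. Otherwise $\bar d$ is a sum of two points of $H_i\cap H_j$ on the boundary of $\cone F$. The smallest faces containing these points belong to both $T_i$ and $T_j$. Thus $\bar d\in\cone(T_i\cap T_j)$, and the closed set $T_i\cap T_j\subsetneq F$ is not a face. Since $T_i$ is a block, $T_i\subset T_j$. This is false, because distinct blocks are not nested and $A_i\not\subset T_{\nu+1}$.

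We now use the choice of $g$: exactly $\nu$ factors of $K$ lie over the ray of $\bar d$. This ray is not extreme, since no factor of $K$ lies in an edge. There are two cases.
\begin{itemize}
\item If the ray carries no hidden point, then by (\ref{cancel}) it has multiplicity $\nu$ as a factor of $\cone F$. All $\nu+2$ subspaces $H_i$ have dimension at least 2.
\item If it carries a hidden point $h$, it has multiplicity $\nu-1$. At most one $T_i$, namely $\{h\}$, has rank 1, so at least $\nu+1$ of the $H_i$ have dimension at least 2.
\end{itemize}
Since $\cone F$ is glued, both cases contradict Lemma \ref{sections}.
\end{pff}

\subsection{The lifted relations are dominating}

For each distinct factor, equate its first expansion (\ref{expansion}) with each of the others. This gives a complete system of $|D|=|G|-r$ relations on $G$, whose values are the factors. It remains to prove that this system is dominating.

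Let $S\subset X$ be nonempty and let $T=X\setminus S$. The set $S$ cuts at most $\nu(d)-\min\{\nu(d),n_d(T)\}$ of the relations with value $d$. We have $|X|-|D|=r-1$ and $f(T)\le r-2$. So by (\ref{liftineq}), $S$ cuts at most $|S|-1$ relations. Thus the system is dominating on $X$, modulo $g$. We still have to deal with the sets containing $g$.

Let $k$ be the number of expansions with $\kappa_A>0$. In each of them replace $g$ by a new symbol, and call these symbols $g_1,\dots,g_k$. We obtain a system of relations on $X'=X\cup\{g_1,\dots,g_k\}$. It is dominating. Indeed, in any set we may replace each $g_i$ by an element of the side $A$ to which it is attached, and this neither increases the size of the set nor reduces the number of relations cut. If $k\le1$, the proof is finished. Assume that $k\ge2$.

Let $V'$ be the quotient of $\R^{X'}$ by these relations, and let $K'$ be the cone generated by $X'$ in $V'$. Let $\pi:V'\to V$ be the map sending each $g_i$ to $g$. It takes $K'$ onto $K$ and takes no element of $X'$ to $0$, so $K'$ contains no line.

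The relations are independent already on $X$. Hence $\dim V'=r+k-1$, the $g_i$ are independent, and their differences span $\ker\pi$. The system is complete on $X'$, and Lemma \ref{systems} gives
\begin{equation}\label{push}
\Phi_{K'}(\pi^*x)\doteq\frac{\prod_{d\in D}d(x)}{g(x)^k\prod_{a\in G\setminus\{g\}}a(x)}\doteq\frac{\Phi_K(x)}{g(x)^{k-1}} .
\end{equation}

\begin{lemma}\label{copies}
Each facet of $K'$ contains all but at most one of $g_1,\dots,g_k$.
\end{lemma}

\begin{pff}
Let $\Delta$ be the simplex with vertices $g_1,\dots,g_k$. Let $\psi(\ell)$ be the volume of the compact fibre $K'\cap\pi^{-1}(\ell)$, normalized so that $\Delta$ has volume 1. The left-hand side of (\ref{push}) is proportional to the Laplace transform of $\psi$. By (\ref{phi}) and continuity, $\psi=c\,\varphi_g^{\,k-1}$ in the interior of $K$, for some constant $c$.

The fibre over $g$ is $\Delta$, and $\psi$ is upper semicontinuous. For $\ell$ interior to $K$ we have $\varphi_g(g+\epsilon\ell)\ge1$, so letting $\epsilon\to0$ gives $c\le1$. On the other hand, the fibre over $\ell$ contains $y+\varphi_g(\ell)\Delta$, where $y\in K'$ is a preimage of $\ell-\varphi_g(\ell)g$. Comparing volumes, we see that the fibre over an interior point is exactly this simplex.

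Suppose that a facet of $K'$ is defined by a form $\xi\ge0$ with $\xi(g_1)>0$ and $\xi(g_2)>0$. Take an interior point $z$ of $K'$ close to a relative interior point of the facet. With $\sigma_i=\xi(z)/\xi(g_i)$, we then have $z-\sigma_ig_i\in K'$ for $i=1,2$.

The fibre through $z$ is a simplex as above, so $z=y+\sum\tau_ig_i$ with $y\in K'$ and $\tau_i\ge0$. This fibre contains $z-\sigma_1g_1+\sigma_1g_2$, so $\tau_1\ge\sigma_1$. Likewise $\tau_2\ge\sigma_2$. Then $\xi(z)\ge\sigma_1\xi(g_1)+\sigma_2\xi(g_2)=2\xi(z)$, which is impossible.
\end{pff}

Now let $S\subset G$ contain $g$ and cut $q$ relations. The set $S'=(S\setminus\{g\})\cup\{g_1,\dots,g_k\}$ cuts the same $q$ relations on $X'$. By part 2 of Lemma \ref{systems}, $K'$ has a face of codimension at most $|S|-1+k-q$ which contains no $g_i$. A face of codimension $j$ is an intersection of $j$ facets, so by Lemma \ref{copies} this codimension is at least $k$. Hence $q\le|S|-1$. The system is dominating on $G$, and Theorem \ref{main} is proved.\hfill$\Box$

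\section{Gamma formulas for the normalizing constant}

\subsection{A necessary condition for every generating measure}

Say that $I$ has a \emph{gamma formula} if, for all small $\alpha$ and all $m$ in a nonempty open subset of $C$,
\[
I(m,\alpha)=c(\alpha)\,e^{\alpha\ell_0(m)}\prod_{i=1}^p\Gamma\big(\alpha\ell_i(m)+c_i\big)^{\epsilon_i}.
\]
Here the $\ell_i$ are real affine forms, the $c_i$ are real, the $\epsilon_i$ are integers and the function $c(\alpha)$ is arbitrary.

\begin{theorem}\label{necessary}
Let $\mu$ be a finite measure whose convex support is a polytope $\overline C\subset\R^n$ of dimension $n\ge1$. If $I$ has a gamma formula, then $K_C$ is glued. In particular, every face of $\overline C$ of dimension $k\ge1$ has at most $2k$ facets.
\end{theorem}

\begin{pff}
As $\alpha\to0$, each gamma factor is equivalent either to a constant or to a constant divided by $\alpha\ell_i(m)$. For fixed $m_0$, the limit of $I(m,\alpha)/I(m_0,\alpha)$ is therefore a product of powers of affine forms in $m$. By (\ref{limit}) this limit is $J_C(m)/J_C(m_0)$. Now apply Corollary \ref{polytopes}, together with Lemma \ref{order} for the faces.
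\end{pff}

\subsection{The case of $0/1$ designs}

Let $\mu$ be the counting measure on a set $\mathcal A\subset\{0,1\}^n$ which affinely spans $\R^n$. After redundant coordinates are removed, this covers every hierarchical model containing all the main effects, on a table with any pattern of structural zeros.

\begin{theorem}\label{zeroone}
For such a measure, $I$ has a gamma formula if and only if $K_C$ is glued. In that case the generators and the factors of $K_C$ can be scaled to take only the values $0$ and $1$ on $\mathcal A$. With this scaling, there is a constant $c>0$ such that for all $m\in C$ and $\alpha>0$,
\begin{equation}\label{gamma}
I(m,\alpha)=c\,\frac{\prod_{g\in G}\Gamma(\alpha g(m))}{\Gamma(\alpha)\prod_{d\in D}\Gamma(\alpha d(m))}.
\end{equation}
\end{theorem}

\noindent{\it Example 3: a missing cell.} Consider the binary model with generators $ab$ and $c$, with the cell $000$ removed, as in a three-list capture-recapture study. Let $p_{00},p_{10},p_{01},p_{11}$ be the cells of the $ab$-margin. The facets are given by these four forms together with $1-m_c$ and $m_c-p_{00}$. The only relation is
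\[
(1-m_c)+(m_c-p_{00})=p_{10}+p_{01}+p_{11}.
\]
So (\ref{gamma}) holds with these six generators and the single factor $1-p_{00}$.

\medskip
\begin{pff}
Necessity is Theorem \ref{necessary}. Assume that $K_C$ is glued.

\medskip\noindent\textsc{Step 1.} \emph{Each $\ell\in G\cup D$ takes only one nonzero value on $\mathcal A$.}

We use induction on $n$. If $n\le2$, the polytope is a simplex or a square, and the only factor of a square is the constant function. Let $n\ge3$. Suppose that on some edge $[a,a']$ of $\overline C$, a form of $G\cup D$ takes two positive values with ratio $\ell(a')/\ell(a)=\rho\ne1$. Scale all the generators and factors having this ratio so that $\ell(a)=1$. Let $\sigma$ be the sum of these factors minus the sum of these generators.

Let $g$ define a facet containing the edge. This facet is a $0/1$ polytope, so by induction no generator or factor of $K_C/g$ has ratio $\rho$. By (\ref{cancel}), the forms of ratio $\rho$ therefore cancel in pairs modulo $g$. Each pair consists of a generator $h$ and a factor $h+\kappa g$, with $\kappa>0$ as in (\ref{diag}). Thus $\sigma$ is a positive multiple of $g$. This is impossible, because the edge lies in at least two facets.

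Hence $\ell$ is constant on every edge on which it is positive. A vertex which does not maximize $\ell$ has a neighbour where $\ell$ is larger, so $\ell$ must vanish at that vertex. This proves the claim.

\medskip\noindent\textsc{Step 2.} \emph{The integral.}

Let $K$ be any glued cone. Let $\mathcal A$ be a set of generators of $K^*$ on which all the elements of $G\cup D$ take values in $\{0,1\}$. We show by induction that, for $x$ interior to $K^*$,
\begin{equation}\label{Psi}
\Psi_K(x):=\int_V\exp\Big(-\ell(x)-\sum_{a\in\mathcal A}e^{-\ell(a)}\Big)d\ell\ \doteq\ \frac{\prod_{g\in G}\Gamma(g(x))}{\prod_{d\in D}\Gamma(d(x))}.
\end{equation}
If $K$ is simplicial, $\mathcal A$ is the basis dual to $G$, and (\ref{Psi}) is a product of Euler integrals.

Let $K=K_1+_eK_2$. By the description of the facets in Lemma \ref{glue}, the nonzero restrictions of the elements of $\mathcal A$ to $V_i$ lie on the extreme rays of $K_i^*$, and every such ray occurs. Proportional restrictions are equal, since the generators take values in $\{0,1\}$. They therefore form a set $\mathcal A_i$ of generators of $K_i^*$. The set $\mathcal A$ consists of the pairs $(a_1,a_2)$ with $e(a_1)=e(a_2)=1$, and of the pairs $(a_1,0)$ and $(0,a_2)$ with $e(a_i)=0$.

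Choose complements $V_i=U_i\oplus\R e$ and write $\ell=\ell_1+\ell_2+\tau e$ with $\ell_i\in U_i$. Let $P_i$ and $Q_i$ be the sums of $\exp(-\ell_i(a))$ over the $a\in\mathcal A_i$ with $e(a)=1$ and $e(a)=0$ respectively. The sum in (\ref{Psi}) equals $\exp(-\tau)P_1P_2+Q_1+Q_2$. Integration over $\tau$ gives
\[
\Psi_K(x)\doteq\Gamma(e(x))\,R_1R_2,\qquad R_i=\int_{U_i}\exp(-\ell_i(x)-Q_i)\,P_i^{-e(x)}\,d\ell_i .
\]
In the same way $\Psi_{K_i}(x)\doteq\Gamma(e(x))R_i$. Hence $\Psi_K\doteq\Psi_{K_1}\Psi_{K_2}/\Gamma(e(x))$, which proves (\ref{Psi}).

Finally take $K=K_C$ and $x=\alpha(1,m)$. Integrating over the constant term of $\ell$ gives $\Psi_K(x)=\Gamma(\alpha)I(m,\alpha)$, and (\ref{gamma}) follows.
\end{pff}

The behaviour of the Bayes factor can be read from (\ref{gamma}). Let $t$ be the sufficient statistic of $N$ observations. As $\alpha\to0$, the marginal likelihood $I(\frac{\alpha m+t}{\alpha+N},\alpha+N)/I(m,\alpha)$ is equivalent to a positive constant times $\alpha^k$, where
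\[
k=\#\{g\in G\,;\,g(t/N)>0\}-\#\{d\in D\,;\,d(t/N)>0\}-1 .
\]
By Lemma \ref{order}, $k$ is the dimension of the smallest face of $\overline C$ containing $t/N$. The count of effective degrees of freedom in \cite{sj} and \cite[Section 4.3]{lm} thus extends to every model of Theorem \ref{zeroone} that has a gamma formula.

\subsection{Hierarchical models on complete tables}

The following corollary is the converse of Theorem 5.2 of \cite{lm}.

\begin{cor}
Consider a hierarchical model containing all the main effects, on a complete table in which each variable has at least two levels. The following are equivalent: $I$ has a gamma formula; $J_C$ is a product of powers of affine forms; the model is a decomposable graphical model.
\end{cor}

\begin{pff}
Decomposable models have a gamma formula \cite[Theorem 5.2]{lm}, and a gamma formula makes $J_C$ factor.

Suppose that the model is not decomposable. Then either its interaction graph has a chordless cycle, or some complete set of this graph is not an interaction. So there is a set $U$ of $q$ variables on which the model induces either a cycle with $q\ge4$, or the model generated by all the proper subsets of $U$ with $q\ge3$. Restrict each variable of $U$ to two levels and each other variable to one level. This defines a face of $\overline C$, which is the polytope of the induced binary model.

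For the cycle, this face has dimension $2q$. The $4q$ cells of the edge margins define facets \cite[Theorem 5.1]{lm}. These inequalities do not suffice to define the face. They allow uniform one-way margins with perfect agreement on $q-1$ edges and perfect disagreement on the last, and no distribution has such margins. So there are more than $4q$ facets.

In the second case the face has $2^q$ vertices, with a single affine relation, which opposes the even cells to the odd cells. Its dimension is $2^q-2$. A facet is obtained by omitting one even and one odd cell, so there are $4^{q-1}>2(2^q-2)$ facets.

In both cases, Lemma \ref{order} and Corollary \ref{polytopes} show that $J_C$ does not factor.
\end{pff}

\section{Conclusion}

We have classified the polyhedra whose characteristic function is a product of powers of affine forms. They are obtained from orthants by equating one nonnegative linear form at a time, and the forms equated make up the numerator. Through the limit (\ref{limit}), this gives an obstruction to gamma formulas which depends only on the convex support. For the counting measure on a set of $0/1$ vectors it is the only obstruction, and the resulting formula always has the shape of the hyper Dirichlet constant.

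For other measures we have proved only that the condition is necessary. We have not determined which measures on a given polytope with glued cone have a gamma formula. It would also be of interest to know whether the numerator of $J_C$ has a geometric description when it is reducible but does not split completely.

\end{document}
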